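# Quantum Universal Quickest Change Detection under Unknown Time Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quickest change detection for a quantum source whose outputs are rotated by an unknown unitary time evolution, with the post-change state also unknown. We give a two-stage detector whose delay is bounded by a single-letter function of the two spectra and of the entropy of the class of admissible evolutions. For an unknown Hamiltonian in an unknown frame, the optimal worst-case delay is governed by the classical relative entropy of the ordered spectra. The full quantum relative entropy is recovered once the evolution has been stable for much longer than the delay. We also determine the worst-case cost of guarding against classes of positive entropy, up to the class of all unitary evolutions. The measurement rests on a rank inequality for tensor products.

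## 1 Introduction

Quickest change detection (QCD) asks for a stopping rule that reacts promptly when the law of a data stream changes, and seldom stops earlier. If the law changes from $P$ to $Q$ and the mean time to false alarm is $\gamma$, the best worst-case delay is asymptotically $\log\gamma/D(Q\|P)$. Page's CUSUM test attains it [1, 2].

For a quantum source that switches from $\rho$ to $\sigma$, Fanizza, Hirche and Calsamiglia [3] showed that the rate $D(Q\|P)$ becomes the quantum relative entropy $S(\sigma\|\rho)$. Infinite dimensions were treated in [4]. Grootveld et al. [5] addressed unknown $\sigma$ by combining Hayashi's block measurement [6] with a windowed CUSUM. They closed by asking what happens when the source emits $U_t\rho U_t^\dagger$ before the change and $U_t\sigma U_t^\dagger$ after it.

A known evolution can simply be undone. An unknown one makes the no-change hypothesis a family of noncommuting product states, and Hayashi's measurement is tuned to only one of them. A fixed unknown frame could be removed by measuring Young diagrams [7], but a precessing $\rho$ can produce the diagrams of a more mixed state. Nor can one optimize against each member of the family separately: composite quantum Stein exponents are given by regularized formulas, which can lie strictly below the worst pairwise exponent [8].

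Related work covers quantum tests with group symmetry [9], quantum Sanov theorems for independent and arbitrarily varying sources [10, 11], and changes in a Hamiltonian whose nominal value is known [12]. Classical QCD with an unknown pre-change law is studied in [13, 14]. To our knowledge, none of these determines the delay under an unknown evolution.

This paper answers the question of [5] to first order. Let $r$ and $s$ be the ordered spectra of $\rho$ and $\sigma$.

- For every class of evolutions of zero entropy, one detector attains the rate $D(s\|r)$ for all $\sigma$. This is optimal when the initial frame is unknown.
- Guarding against a class of entropy $\kappa$, while the actual evolution lies in a class of zero entropy, lowers the guaranteed rate to exactly
$$\min\{D(q\|r):\ q\text{ majorizes }s,\ H(q)\ge H(s)-\kappa\}.$$
- Suppose an unknown Hamiltonian fluctuates by a small amount $v$ per step and the change occurs at time $\nu$. The optimal rate is $S(\sigma\|\rho)$ if $\min\{\nu,1/v\}\gg\log\gamma$, and $D(s\|r)$ if $\min\{\nu,1/v\}\ll\log\gamma$.

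## 2 Background

Logarithms are natural. We write $H$ for Shannon entropy, $D$ for classical relative entropy and $S$ for quantum relative entropy. The Hilbert space is $\mathbb C^b$, with $b\ge2$, and $\rho$ has full rank.

A probability vector is *ordered* if it is nonincreasing, and $q^\downarrow$ is the ordered rearrangement of $q$. We write $p\succeq q$ if $p_1+\dots+p_k\ge q_1+\dots+q_k$ for all $k$. On ordered vectors this is majorization, along which $H$ strictly decreases. Define
$$G(p,q)=\max\{H(u):u\succeq p,\ u\succeq q\},\qquad E(q)=-\sum_i q_i\log r_i .$$
For ordered arguments, $G$ is the entropy of the majorization join [15]. Note that $D(q\|r)=E(q)-H(q)$, and that $p\succeq q$ implies $E(p)\le E(q)$.

Strings in $[b]^m$ have at most $(m+1)^b$ types. The class of type $q$ has at most $e^{mH(q)}$ elements, and its probability under $p^{\otimes m}$ is at most $e^{-mD(q\|p)}$.

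### 2.1 Classical Change Point Detection

Suppose the $k$th block of $m$ samples yields a score $z_k$ with $|z_k|\le Cm$. Set $L=\lceil\log^2\gamma\rceil$ and $h=\log(3L\gamma)$. The window-limited CUSUM [16] stops at the end of the first block $k$ for which
$$\max_{1\le j\le \min\{k,L\}}\,(z_{k-j+1}+\dots+z_k)\ge h. \tag{1}$$
As in the theory of e-detectors [17], the scores need not be log-likelihood ratios. We use two properties.

**(C1)** If $\mathbb E[e^{z_k}\mid\text{past}]\le1$ for all $k$, the probability of stopping at any given time is at most $Le^{-h}=1/(3\gamma)$. This follows from Markov's inequality and a union bound.

**(C2)** Suppose $j\le L$ consecutive scores have conditional means at least $m\mu$, and $jm(\mu-\theta)\ge h$ for some $\theta>0$. Then their sum is below $h$ with conditional probability at most $e^{-j\theta^2/(2C^2)}$. This is the Azuma–Hoeffding inequality.

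### 2.2 Quantum Change Point Detection

An *evolution* is a sequence $U=(U_t)_{t\ge1}$ of unitaries. With change point $\nu$, the source emits the product of the states
$$\xi_t=\begin{cases}U_t\rho U_t^\dagger,&t\le\nu,\\ U_t\sigma U_t^\dagger,&t>\nu.\end{cases}$$
As in [3], a detector applies arbitrary instruments to the systems received so far, with unlimited quantum memory. It obtains outcomes $X_1,X_2,\dots$ and stops at a time $T$. Its worst-case average detection delay and its delay at $\nu$ are
$$\operatorname{WADD}(T;U,\sigma)=\sup_{\nu,\,X^\nu}\mathbb E_\nu[T-\nu\mid T>\nu,X^\nu],\qquad d_\nu(T;U,\sigma)=\mathbb E_\nu[T-\nu]_+ .$$
Clearly $d_\nu\le\operatorname{WADD}$.

False alarms must be controlled over a class $\mathcal U$ of evolutions:
$$\mathbb P^U_\infty[T=t]\le1/\gamma\qquad\text{for all }t\text{ and all }U\in\mathcal U. \tag{FA}$$
This is a local constraint of the kind proposed by Lai [16]. It implies $\mathbb E^U_\infty T\ge\gamma/2$, so our upper bounds also hold under the mean-time constraint of [3, 5]. Our lower bounds assume (FA), except Theorem 5(c), which assumes only the mean-time constraint.

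The converses use two known results.

**Theorem 1** (see [18]). *For $\alpha>1$, the sandwiched Rényi divergence $S_\alpha(\xi\|\zeta)$ is additive and unitarily invariant. It is at most $\log(1/\lambda_{\min}(\zeta))$, and it tends to $S(\xi\|\zeta)$ as $\alpha\downarrow1$. For $0\le M\le I$,*
$$\operatorname{Tr}[\xi M]\le\big(\operatorname{Tr}[\zeta M]\,e^{S_\alpha(\xi\|\zeta)}\big)^{(\alpha-1)/\alpha}.$$

**Theorem 2** (soft covering [19]). *Consider a finite classical channel and an input law with output law $p$ and mutual information $I$. For every $\kappa>I$, there are codebooks of length $\ell$ and size at most $e^{\ell\kappa}$ such that the output of a uniformly chosen codeword is within total variation $o(1)$ of $p^{\otimes\ell}$.*

### 2.3 Classes of Evolutions

Let $\mathcal U[m]$ be the set of all windows $u=(U_{a+1},\dots,U_{a+m})$ with $U\in\mathcal U$ and $a\ge0$. Write $\rho_u=\bigotimes_t u_t\rho u_t^\dagger$, and define $\sigma_u$ likewise. Let $N_{\mathcal U}(m,\eta)$ be the least number of $m$-tuples of unitaries needed to approximate every window within $\eta$, in operator norm in each coordinate. The *entropy* of the class is
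$$\operatorname{ent}(\mathcal U)=\sup_{\eta>0}\limsup_{m\to\infty}\frac1m\log N_{\mathcal U}(m,\eta).$$

We say that $\mathcal U$ has *unknown frame* if $(U_t)\in\mathcal U$ implies $(U_tV)\in\mathcal U$ for every unitary $V$. Closing a class under this operation does not change its entropy.

The main example is
$$\mathcal U_v=\{U:\text{ some unitary }W\text{ satisfies }\|U_{t+1}-WU_t\|\le v\text{ for all }t\}.$$
Thus $\mathcal U_0$ consists of the evolutions $W^tV$, generated by a constant Hamiltonian of any strength. Its covering numbers are polynomial in $m$, so its entropy is zero. The same is true of unknown periodic driving with bounded period.

## 3 Spectral QUSUM Algorithm for Unknown Time Evolution

We control false alarms over $\mathcal U$ and evaluate the delay over a subclass $\mathcal V\subseteq\mathcal U$, which may equal $\mathcal U$. Suppose that
$$\operatorname{ent}(\mathcal U)\le\kappa_0,\qquad\operatorname{ent}(\mathcal V)\le\kappa_1,\qquad0\le\kappa_1\le\kappa_0\le\infty .$$
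With minima taken over ordered vectors, define
$$R=\min\{D(q\|r):\ H(s)-G(s,q)\le\kappa_0,\ \ H(q)-G(s,q)\le\kappa_1\}, \tag{2}$$
$$R^+=\min\{D(q\|r):\ s\succeq p,\ q\succeq p,\ \ H(p)-H(q)\le\kappa_0,\ \ H(p)-H(s)\le\kappa_1\}. \tag{3}$$

In Section 4.2 we construct observables $Z_m$ on $m$ systems, independent of $\sigma$ and of the actual evolution, that satisfy the following two conditions.

**Condition 1 (Validity).** We have $-\log2\le Z_m\le m\log(1/r_b)$, and $\operatorname{Tr}[\rho_ue^{Z_m}]\le1$ for all $u\in\mathcal U[m]$.

**Condition 2 (Growth).** For every $\sigma$, every sequence $\sigma^{(m)}\to\sigma$ and all windows $u^{(m)}\in\mathcal V[m]$,
$$\liminf_{m\to\infty}\frac1m\operatorname{Tr}\big[\sigma^{(m)}_{u^{(m)}}Z_m\big]\ge R .$$

The *Spectral QUSUM* algorithm measures $Z_m$ on successive blocks of length $m=\lceil\sqrt{\log\gamma}\,\rceil$ and applies rule (1) to the outcomes. It needs only the spectrum of $\rho$.

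**Theorem 3.** *Spectral QUSUM satisfies (FA) on $\mathcal U$. For every $\sigma$ with $R>0$, as $\gamma\to\infty$,*
$$\sup_{U\in\mathcal V}\operatorname{WADD}(T;U,\sigma)\le(1+o(1))\frac{\log\gamma}{R}.$$

In the lower bounds that follow, a zero denominator means that the delay divided by $\log\gamma$ tends to infinity.

**Theorem 4.** *The following hold for all detectors that satisfy (FA) on $\mathcal U$.*

*(a) If $\mathcal U$ has unknown frame, then $d_0\ge(1-o(1))\log\gamma/D(s\|r)$ for every $U\in\mathcal U$.*

*(b) If $\mathcal U$ contains all evolutions, then $d_0\ge(1-o(1))\log\gamma/\min_{q\succeq s}D(q\|r)$ for every $U$, where $q$ is ordered.*

*(c) Given $\rho,\sigma,\kappa_0,\kappa_1$ and $\varepsilon>0$, there are classes $\mathcal V\subseteq\mathcal U$ obeying the entropy bounds for which $\sup_{U\in\mathcal V}d_0\ge(1-o(1))\log\gamma/(R^++\varepsilon)$.*

If $\kappa_1=0$, the constraints force $q\succeq s$ in (2) and $p=s$ in (3), so $R=R^+$. If $b=2$, majorization is a total order, and both problems reduce to the constraint $-\kappa_0\le H(q)-H(s)\le\kappa_1$. The two theorems therefore give the following optimal rates.

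| False alarms controlled over | Actual evolution in | Optimal rate |
|---|---|---|
| any class of zero entropy with unknown frame | the same class | $D(s\Vert r)$ |
| least favorable class of entropy at most $\kappa$ | a subclass of zero entropy | $\min\{D(q\Vert r):q\succeq s,\ H(q)\ge H(s)-\kappa\}$ |
| all evolutions | any class of zero entropy | $\min\{D(q\Vert r):q\succeq s\}$ |
| least favorable class of entropy at most $\kappa$, with $b=2$ | the same class | $\min\{D(q\Vert r):\lvert H(q)-H(s)\rvert\le\kappa\}$ |

The rate in the third row is positive exactly when $\rho$ does not majorize $\sigma$.

For Hamiltonian evolution, the detector can also learn from the samples that precede the change. The next theorem shows when this helps. Here $1/0=\infty$.

**Theorem 5.**

*(a) For every $\varepsilon>0$ there are constants $v_0>0$, $K$ and $\gamma_0$, depending only on $r$ and $\varepsilon$, with the following property. If $v\le v_0$ and $\gamma\ge\gamma_0$, then one detector satisfies (FA) on $\mathcal U_v$ and, for all $U\in\mathcal U_v$ and all $\sigma$,*
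$$\operatorname{WADD}\le\frac{\log\gamma}{[D(s\|r)-\varepsilon]_+},$$
$$d_\nu\le\frac{\log\gamma}{[S(\sigma\|\rho)-\varepsilon]_+}\qquad\text{whenever }\min\{\nu,1/v\}\ge K\log\gamma .$$

*(b) Let $v$, $\nu=o(\gamma)$ and $U\in\mathcal U_{v/2}$ depend on $\gamma$. Every detector satisfying (FA) on $\mathcal U_v$ has $d_\nu\ge(1-o(1))\log\gamma/S(\sigma\|\rho)$. If $\min\{\nu,1/v\}=o(\log\gamma)$, then $S(\sigma\|\rho)$ may be replaced by $D(s\|r)$.*

*(c) If $1/v=o(\log\gamma)$, every detector with $\inf_{U\in\mathcal U_v}\mathbb E^U_\infty T\ge\gamma$ has*
$$\sup_{U\in\mathcal U_v}\operatorname{WADD}\ge(1-o(1))\frac{\log\gamma}{D(s\|r)}.$$

Thus a constant Hamiltonian costs nothing after a learning period. A fluctuation with $1/\log\gamma\ll v\ll1$ removes the entire contribution of the eigenvectors to the rate, even when the learning period is much longer.

## 4 Proofs

### 4.1 Proof of Theorem 3

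Different blocks are independent. Condition 1 and (C1) therefore give (FA).

Fix $0<\theta<R/2$. By Condition 2, for large $\gamma$ every complete post-change block has mean score at least $m(R-\theta)$, uniformly over $\mathcal V$. Put
$$j=\Big\lceil\frac{h}{m(R-2\theta)}\Big\rceil,$$
so that $j\to\infty$ and $j\le L$ for large $\gamma$.

Ignore the block that straddles $\nu$, and divide the later blocks into groups of $j$. By (C2), each group crosses the threshold with probability $1-o(1)$, whatever happened before it. Hence
$$\operatorname{WADD}\le m+\frac{jm}{1-o(1)}=(1+o(1))\frac{\log\gamma}{R-2\theta}.$$
Let $\theta\downarrow0$. ∎

### 4.2 Conditions 1 and 2

We build a test by taking a typical subspace of the post-change state and deleting the directions in which some no-change state is too likely. The following inequality bounds the number of deleted directions.

Call $\mathcal A\subseteq[b]^m$ a *down-set* if it is closed under lowering coordinates. Let $P_{\mathcal A}$ be the projector onto the corresponding standard basis vectors.

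**Lemma 1.** *For down-sets $\mathcal A,\mathcal B$ and arbitrary $b\times b$ matrices $g_1,\dots,g_m$,*
$$\operatorname{rank}\big(P_{\mathcal A}(g_1\otimes\dots\otimes g_m)P_{\mathcal B}\big)\le|\mathcal A\cap\mathcal B| .$$

*Proof.* An upper bound on rank is preserved under limits. We may therefore assume that each $g_t$ has nonzero leading principal minors, and hence factors as a lower triangular matrix times an upper triangular one.

Write $\bigotimes_tg_t=XY$, where $X$ and $Y$ are the tensor products of the lower and upper factors. Both $Y$ and $X^\dagger$ preserve the span of every down-set. Thus
$$P_{\mathcal A}XYP_{\mathcal B}=P_{\mathcal A}X\,(P_{\mathcal A}P_{\mathcal B})\,YP_{\mathcal B},$$
and the middle factor has rank $|\mathcal A\cap\mathcal B|$. ∎

Triangular factorizations play related roles in Keyl's state estimation [20] and in bounds on slice rank [21]. Taking spans of rotated typical subspaces, as we do below, goes back to universal quantum compression [22] and the quantum Sanov theorem [10].

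Close $\mathcal U$ and $\mathcal V$ under changes of frame. We may then take $\rho$ and $\sigma$ to be diagonal with ordered entries. For a projector $\Pi$, let
$$\beta(\Pi)=\sup_{u\in\mathcal U[m]}\operatorname{Tr}[\rho_u\Pi].$$

For $0<\delta<1/b$, let $\omega=\omega(\delta)>0$ be the largest change in $H$ between probability vectors at $\ell_1$ distance at most $2\delta$. Moving mass $\delta$ from the last occupied coordinates of a vector to its first coordinate raises each partial sum by $\delta$, capped at one. Consequently, changing the partial sums of the arguments of $G$ by at most $\delta$ changes $G$ by at most $\omega$. In particular, $G$ is continuous.

For an ordered vector $\bar s$, define
$$R^\delta(\bar s)=\min\Big\{E(q)-\min\{H(q),\,G(\bar s,q)+\kappa_1\}:\ q\text{ ordered},\ H(\bar s)-G(\bar s,q)\le\kappa_0+4\omega\Big\}.$$

**Lemma 2.** *For each $\bar s$ and $\delta$ there are projectors $\Pi_m$ such that*
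$$\liminf_{m\to\infty}-\frac1m\log\beta(\Pi_m)\ge R^\delta(\bar s)-3\omega,$$
*and $\operatorname{Tr}[\sigma_u\Pi_m]\to1$ uniformly over $u\in\mathcal V[m]$ and over $\sigma$ with $\|s-\bar s\|_1\le\delta/4$.*

*Proof.* Choose $\eta>0$ with
$$4b\eta\le\delta/4,\qquad2b\eta<\min\{\delta^2/8,\omega\},\qquad2\eta/r_b\le\omega .$$
Take minimal $\eta$-nets of $\mathcal U[m]$ and $\mathcal V[m]$, and denote their elements by $g$ and $f$ respectively. We identify a tuple with its tensor product. For large $m$, the nets have sizes at most $e^{m(\kappa_0+\omega/2)}$ and $e^{m(\kappa_1+\omega)}$.

*Construction.* For a probability vector $p$, the set $\mathcal A_p=\{x:\operatorname{type}(x)\succeq p\}$ is a down-set. Let $e_1,\dots,e_b$ be the standard basis vectors, and put
$$p=\bar s-\delta e_1+\delta e_b,\qquad A_f=fP_{\mathcal A_p}f^\dagger,\qquad Q_{g,q}=gP_qg^\dagger,$$
where $P_q$ projects onto the strings of type $q$.

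A permutation of the alphabet, absorbed into $g$, turns $q$ into $q^\downarrow$. The class of type $q^\downarrow$ lies in $\mathcal A_{q^\downarrow}$. Lemma 1 therefore gives
$$\operatorname{rank}(A_fQ_{g,q})\le|\mathcal A_p\cap\mathcal A_{q^\downarrow}|\le(m+1)^be^{m(G(\bar s,q^\downarrow)+\omega)}. \tag{4}$$

Call $q$ *deleted* if $H(\bar s)-G(\bar s,q^\downarrow)>\kappa_0+4\omega$. Let $K_f\le A_f$ project onto the span of the ranges of $A_fQ_{g,q}$, over all $g$ and all deleted $q$. By (4), for large $m$,
$$\operatorname{rank}K_f\le e^{m(H(\bar s)-2\omega)}. \tag{5}$$
Let $\Pi_m$ project onto the span of the ranges of all the projectors $A_f-K_f$.

*No change.* If $q$ is deleted, then $(A_f-K_f)Q_{g,q}=0$ for all $f$ and $g$. Hence $\Pi_mQ_{g,q}=0$.

For every other $q$,
$$\operatorname{Tr}[\Pi_mQ_{g,q}]\le\operatorname{rank}(Q_{g,q}\Pi_m)\le\min\Big\{e^{mH(q)},\ \sum_f\operatorname{rank}(Q_{g,q}A_f)\Big\}.$$
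By (4), this is at most
$$(m+1)^b\exp\big(m\min\{H(q),G(\bar s,q^\downarrow)+\kappa_1\}+2m\omega\big).$$

Each $u\in\mathcal U[m]$ is within $\eta$ of some $g$, and then
$$\rho_u\le(1+2\eta/r_b)^m\rho_g\le e^{m\omega}\sum_qe^{-mE(q)}Q_{g,q}.$$
Since $E(q)\ge E(q^\downarrow)$, we obtain $\beta(\Pi_m)\le(m+1)^{2b}e^{-m(R^\delta(\bar s)-3\omega)}$.

*After the change.* If $u$ is within $\eta$ of $f$, then
$$\sigma_u\le(1+2b\eta)^m\,\tilde\sigma_f,\qquad\tilde\sigma=\frac{\sigma+2\eta I}{1+2b\eta}.$$
The spectrum of $\tilde\sigma$ is within $\delta/2$ of $\bar s$ in $\ell_1$.

Let $\mathcal T$ be the set of strings whose type is within $\delta$ of $\bar s$. Then $\mathcal T\subseteq\mathcal A_p$. Under $\tilde\sigma^{\otimes m}$, each string in $\mathcal T$ has probability at most $e^{-m(H(\bar s)-\omega)}$. By Pinsker's inequality, the complement of $\mathcal T$ has probability at most $(m+1)^be^{-m\delta^2/8}$.

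Using $I-\Pi_m\le(I-A_f)+K_f$ and (5), we get
$$\operatorname{Tr}[\sigma_u(I-\Pi_m)]\le(1+2b\eta)^m\Big(2(m+1)^be^{-m\delta^2/8}+e^{-m\omega}\Big).$$
This tends to zero by the choice of $\eta$. ∎

We now define $Z_m$. Enumerate the rational pairs $(\bar s,\delta)$, and let $\Pi_m^{(i)}$ be the projector of Lemma 2 for the $i$th pair. Omitting zero projectors, put
$$Z_m=\log\Bigg(\frac I2+\frac1{2m}\sum_{i=1}^m\frac{\Pi_m^{(i)}}{\beta(\Pi_m^{(i)})}\Bigg).$$
Condition 1 follows from the definition of $\beta$ and the bound $\beta\ge r_b^m$.

For Condition 2, fix a pair with $\|s-\bar s\|_1<\delta/4$, and let $i$ be its index. The logarithm is operator monotone, so for $m\ge i$,
$$Z_m\ge-\log(2m)\,I+\Pi_m^{(i)}\log\frac1{\beta(\Pi_m^{(i)})}.$$
By Lemma 2, the lower limit in Condition 2 is at least $R^\delta(\bar s)-3\omega$.

Let $\delta\to0$ and $\bar s\to s$. By compactness and continuity, the lower limit is at least
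$$E(q)-\min\{H(q),G(s,q)+\kappa_1\} \tag{6}$$
for some ordered $q$ with $H(s)-G(s,q)\le\kappa_0$.

It remains to show that (6) is at least $R$. If $H(q)\le G(s,q)+\kappa_1$, then $q$ is feasible in (2), and (6) equals $D(q\|r)$.

Otherwise, let $u$ be an ordered maximizer in the definition of $G(s,q)$. Along the segment from $q$ to $u$, the value of $G(s,\cdot)$ is constant and $E$ does not increase. Since $H(u)=G(s,q)$, some point $q'$ on the segment has $H(q')=G(s,q)+\kappa_1$. This point is feasible in (2), and $D(q'\|r)$ is at most (6). Condition 2 follows. ∎

Counting dimensions alone would replace $G(s,q)$ by $\min\{H(s),H(q)\}$. At zero entropy this yields only $\min\{D(q\|r):H(q)=H(s)\}$, which can be strictly smaller than $D(s\|r)$ when $b\ge3$. Lemma 1 closes this gap.

### 4.3 Proof of Theorem 4

**Lemma 3.** *Let $\nu=o(\gamma)$, and let the actual evolution lie in $\mathcal U$. Suppose there is a mixture of no-change streams from $\mathcal U$ with the following property. On the first $\nu+n$ systems, for $n=O(\log\gamma)$, the divergence $S_\alpha$ of the changed stream from this mixture is at most $nI_\alpha+o(\log\gamma)$, where $I_\alpha\to I$ as $\alpha\downarrow1$. Then (FA) implies*
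$$d_\nu\ge(1-o(1))\log\gamma/I .$$
*If the changed stream is itself a mixture, the conclusion holds for the averaged delay.*

*Proof.* Fix $\varepsilon>0$, choose $\alpha$ with $I_\alpha<I+\varepsilon$, and put $n=\lfloor\log\gamma/(I+\varepsilon)\rfloor$. The event $\{\nu<T\le\nu+n\}$ is represented by an operator $0\le M\le I$ on the first $\nu+n$ systems. Its probability under the no-change mixture is at most $n/\gamma$. By Theorem 1, its probability under the changed stream tends to zero.

Also $\mathbb P_\nu[T\le\nu]\le\nu/\gamma\to0$. Hence $d_\nu\ge(1-o(1))n$. Let $\varepsilon\downarrow0$. ∎

Write $\rho=B_\rho\operatorname{diag}(r)B_\rho^\dagger$ and $\sigma=B_\sigma\operatorname{diag}(s)B_\sigma^\dagger$, and set $V_*=B_\sigma B_\rho^\dagger$. Then $S(\sigma\|V_*\rho V_*^\dagger)=D(s\|r)$.

*Part (a).* Apply Lemma 3 to the no-change evolution $(U_tV_*)$.

*Part (b).* Let $q\succeq s$ attain the minimum. By Birkhoff's theorem, $s=\sum_\pi\mu(\pi)\,\pi q$ for some law $\mu$ on permutations.

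Use the no-change evolutions $U_tB_\sigma\pi_tB_\rho^\dagger$, with the $\pi_t$ drawn independently from $\mu$. In the frame $U_tB_\sigma$, their mixture is i.i.d. with diagonal $r'=\sum_\pi\mu(\pi)\,\pi r$. Joint convexity gives $D(s\|r')\le D(q\|r)$, and Lemma 3 applies.

*Part (c).* Let $(p,q)$ attain (3). Then $p$ is a mixture of permutations of $s$, and also of permutations of $q$. The channels $\pi\mapsto\pi s$ and $\pi\mapsto\pi q$, with these input laws, have mutual informations $H(p)-H(s)\le\kappa_1$ and $H(p)-H(q)\le\kappa_0$.

Fix $\theta>0$. Theorem 2 gives codebooks $\mathcal C_1,\mathcal C_0$ of permutation strings of length $\ell$, with rates at most $(1+\theta)\kappa_1$ and $(1+\theta)\kappa_0$. Their output laws $P_1$ and $P'$ are both within $o(1)$ of $p^{\otimes\ell}$. If one of the mutual informations is zero, a single identity word serves as that codebook.

Let $P_0$ be the output law of $\mathcal C_0$ through the channel $\pi\mapsto\pi r$. Joint convexity gives $D(P'\|P_0)\le\ell D(q\|r)$. Since $P_0\ge r_b^\ell$ pointwise, continuity of entropy gives
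$$D(P_1\|P_0)\le\ell R^++o(\ell).$$
Append $\lceil\theta\ell\rceil$ identity letters to every word. The rates are now at most $\kappa_1$ and $\kappa_0$. The divergence per letter is at most $R^++\varepsilon$ if $\theta$ is small and $\ell$ is large.

Let $\mathcal V$ consist of the evolutions $(\pi_tB_\sigma^\dagger)$, where $(\pi_t)$ is any concatenation of words from $\mathcal C_1$. Let $\mathcal U$ consist of these and the evolutions $(\pi_tB_\rho^\dagger)$ built from $\mathcal C_0$. The entropy bounds hold. Choose the words independently and uniformly under each hypothesis, and apply Lemma 3. ∎

### 4.4 Proof of Theorem 5

*Part (a).* We choose the constants in this order: $\theta$ small in terms of $\varepsilon$ and $r$; then $m$ large; then $v_0$ and $\eta$ small; then $K_1$ large. Put $K=2K_1/\eta$.

**The spectral score.** Apply Conditions 1 and 2 with $\mathcal U=\mathcal V=\mathcal U_0$. The rate $D(s\|r)$ is continuous in $\sigma$, so by compactness Condition 2 holds uniformly in $\sigma$. Every window of $\mathcal U_v$ is within $mv$ of a window of $\mathcal U_0$. Therefore $\Lambda_1=e^{Z_m}/2$ satisfies
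$$\operatorname{Tr}[\rho_u\Lambda_1]\le1,\qquad\operatorname{Tr}[\sigma_u\log\Lambda_1]\ge m(D(s\|r)-2\theta) \tag{7}$$
for all $\sigma$ and all $u\in\mathcal U_v[m]$, provided $v\le v_0$.

If $v>1/(K\log\gamma)$, use the score $\log\Lambda_1$ in rule (1). The argument of Section 4.1 then proves the claim. From now on assume $v\le1/(K\log\gamma)$.

**Predicting the trajectory.** Declare each block a *probe* independently with probability $\theta$. A probe has score zero. Each of its systems is measured with a fixed informationally complete POVM, and $Y_t$ is the resulting unbiased matrix estimate divided by $\theta$. On other blocks set $Y_t=0$. The matrices $Y_t$ are bounded, independent across blocks, and have mean $\xi_t$.

Let $M$ be the least multiple of $m$ exceeding $K_1\log\gamma$, so that $Mv\le\eta$. Before a block $(a,a+m]$ with $a\ge M$, choose a trajectory
$$\hat\zeta_t=W^tV\operatorname{diag}(r)V^\dagger W^{-t}$$
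that minimizes $\sum_{a-M<t\le a}\|Y_t-\hat\zeta_t\|_2^2$ over unitaries $W$ and $V$. Call the block *well predicted* if, throughout it,
$$e^{-\theta}\hat\zeta_t\le U_t\rho U_t^\dagger\le e^{\theta}\hat\zeta_t .$$

We claim that if at most $\eta M$ of the preceding $M$ systems are post-change, the block is well predicted except with probability at most $\gamma^{-3}$.

There is a trajectory $\zeta^*$ of the displayed form within $4\eta$ of $U_t\rho U_t^\dagger$ on $(a-M,a+m]$. At any fixed accuracy, such trajectories have a net of size polynomial in $M$. Hoeffding's inequality and a union bound therefore give
$$\sup_\zeta\Big|\sum_{a-M<t\le a}\langle Y_t-\xi_t,\zeta_t\rangle\Big|\le\eta M$$
except with probability $\operatorname{poly}(M)e^{-cM}$, where $c>0$ does not depend on $K_1$. This probability is at most $\gamma^{-3}$ for large $K_1$.

On this event, put $F_t=\hat\zeta_t-\zeta^*_t$. Minimality of $\hat\zeta$ gives
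$$\sum_t\|F_t\|_2^2\le2\sum_t\langle Y_t-\xi_t,F_t\rangle+2\sum_t\langle\xi_t-\zeta_t^*,F_t\rangle\le C_b\,\eta M, \tag{8}$$
where the sums run over $(a-M,a]$ and $C_b$ depends only on $b$.

We extrapolate by an elementary argument of Turán type [23]. The sequence $F_t$ is a sum of $d=2b^2$ terms $c_i\lambda_i^t$, with matrix coefficients $c_i$ and $|\lambda_i|=1$. For every $j\ge1$, expanding $\prod_i(1-\lambda_i^jx)$ gives a linear recurrence of step $j$, and hence
$$\|F_t\|_2\le\sum_{k=1}^d\binom dk\|F_{t-kj}\|_2 .$$
For $t\in(a,a+m]$, average this over $m\le j\le M/d$. All the times $t-kj$ lie in $(a-M,a]$. By (8) and the Cauchy–Schwarz inequality, $\|F_t\|_2\le C_b'\sqrt\eta$. For small $\eta$, this proves the claim.

**The predictive score.** Choose a finite set $\mathcal N$ of pairs $(W,\tau)$, with $W$ unitary and $\tau$ a state, such that every sequence $(u_t\sigma u_t^\dagger)_{t\le m}$ with $u\in\mathcal U_v[m]$ is within $\theta/b$ of some $(W^t\tau W^{-t})_{t\le m}$. For small $v_0$, we can take $|\mathcal N|$ polynomial in $m/\theta$. Put
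$$\Omega=\frac1{|\mathcal N|}\sum_{(W,\tau)\in\mathcal N}\ \bigotimes_{t=1}^m\frac{W^t\tau W^{-t}+\theta I/b}{1+\theta},$$
so that $\sigma_u\le|\mathcal N|e^{\theta m}\Omega$.

Let $\zeta$ be the product of the $\hat\zeta_t$ over the block, and let $\mathcal P$ be the pinching onto its eigenspaces. There are at most $(m+1)^b$ eigenspaces, so Hayashi's pinching inequality [24] gives $\mathcal P(\Omega)\ge(m+1)^{-b}\Omega$. Define
$$\Lambda_2=e^{-\theta m}\,\mathcal P(\Omega)\,\zeta^{-1}.$$
The two operator factors commute. On a well-predicted block, $\operatorname{Tr}[\rho_u\Lambda_2]\le1$, and operator monotonicity of the logarithm gives
$$\operatorname{Tr}[\sigma_u\log\Lambda_2]\ge mS(\sigma\|\rho)-3\theta m-\log|\mathcal N|-b\log(m+1)\ge m(S(\sigma\|\rho)-4\theta). \tag{9}$$

**The detector.** On a block that is not a probe, measure $\log\big((\Lambda_1+\Lambda_2)/2\big)$. While $a<M$, measure $\log\Lambda_1$ instead. Apply rule (1), and also stop independently with probability $1/(3\gamma)$ at each step. All scores are bounded by $Cm$, with $C=\log(8/r_b)$.

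Whether a block is well predicted is determined by the past. When there is no change, replace the scores of badly predicted blocks by zero, and apply (C1). This gives
$$\mathbb P_\infty[T=t]\le\frac2{3\gamma}+L\gamma^{-3}\le\frac1\gamma .$$

Suppose $D(s\|r)>\varepsilon$. By (7) and operator monotonicity, every complete post-change block has conditional mean score at least $m(D(s\|r)-\varepsilon/2)$, whatever the past. The argument of Section 4.1 gives the bound on WADD.

Finally, suppose $S=S(\sigma\|\rho)>\varepsilon$ and $\nu\ge K\log\gamma$. Put
$$j_0=\Big\lceil\frac h{m(S-3\varepsilon/4)}\Big\rceil,\qquad j_1=\lfloor\eta M/m\rfloor-1 .$$
For large $K_1$ and $\gamma$, we have $j_0\le j_1\le L$ and $e^{-j_1\varepsilon^2/(32C^2)}\le\gamma^{-2}$.

The first $j_1$ complete post-change blocks are all well predicted, except with probability $L\gamma^{-3}$. By (9), a well-predicted block has conditional mean score at least $m(S-\varepsilon/2)$. Replace the scores of badly predicted blocks by $Cm$, and apply (C2). For $j_0\le j\le j_1$, we obtain
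$$\mathbb P_\nu[T>\nu+(j+1)m]\le e^{-j\varepsilon^2/(32C^2)}+L\gamma^{-3}.$$
After these blocks, the independent stopping bounds the mean remaining time by $3\gamma$. Summing the tail probabilities gives
$$d_\nu\le\frac h{S-3\varepsilon/4}+O(1),$$
which is at most $\log\gamma/(S-\varepsilon)$ for large $\gamma$.

*Part (b).* The first bound is Lemma 3, with the no-change evolution equal to $U$.

For the second, suppose first that $\nu\le1/v$, and use the no-change evolution $(U_tV_*)$. The first $\nu$ systems contribute at most $\nu\log(1/r_b)=o(\log\gamma)$ to $S_\alpha$.

If $\nu>1/v$, use $(U_tV_t)$ instead. Here $V_t=I$ up to time $\nu$, then moves to $V_*$ in $\lceil2\pi/v\rceil$ steps of size at most $v/2$, and then stays at $V_*$. This evolution lies in $\mathcal U_v$. The transition contributes $o(\log\gamma)$ to $S_\alpha$.

In both cases, Lemma 3 applies with $I=D(s\|r)$.

*Part (c).* Let $w$ be the supremum of WADD, assumed finite. Put $J=\lceil\pi/v\rceil$ and $n=\lceil(1+\varepsilon)w\rceil+J$. Consider the evolution that, in each period $(kn,(k+1)n]$, moves from $V_*^k$ to $V_*^{k+1}$ during the first $J$ steps and then stays fixed. It lies in $\mathcal U_v$.

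Compare it with the evolution that agrees with it until time $kn$, stays at $V_*^k$ afterwards, and has a change at $kn$. Given $T>kn$, the latter leads to an alarm within the period with probability at least $\varepsilon/(1+\varepsilon)$, by Markov's inequality.

The conditional state of the detector's memory at time $kn$ is the same in both cases. By Theorem 1, the conditional false alarm probability in every period is therefore at least
$$c_{\alpha,\varepsilon}\,r_b^{J}\,e^{-nD_\alpha(s\|r)},$$
where $D_\alpha$ is the classical Rényi divergence and $c_{\alpha,\varepsilon}>0$. Hence
$$\gamma\le n\,c_{\alpha,\varepsilon}^{-1}\,r_b^{-J}e^{nD_\alpha(s\|r)}.$$
Since $J=o(\log\gamma)$, the claim follows on letting $\gamma\to\infty$, then $\alpha\downarrow1$ and $\varepsilon\downarrow0$. ∎

## 5 Conclusions

A block measurement followed by a classical CUSUM remains first-order optimal under an unknown evolution of zero entropy with unknown frame, provided the measurement is built against all admissible evolutions at once. The rate is then $D(s\|r)$. Positive entropy lowers the guaranteed rate according to a majorization formula. For Hamiltonian evolution, the rate $S(\sigma\|\rho)$ returns once the dynamics has been stable for much longer than $\log\gamma$.

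Three questions remain open. When $b\ge3$ and both entropies are positive, the rates (2) and (3) need not agree, and we have not determined the worst-case rate between them. Theorem 5 does not give the constant when $\min\{\nu,1/v\}$ is comparable to $\log\gamma$. Finally, we do not know an efficient circuit for the measurement $Z_m$.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika* 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.* 42, 1971.

[3] M. Fanizza, C. Hirche and J. Calsamiglia, "Ultimate limits for quickest quantum change-point detection," *Phys. Rev. Lett.* 131, 020602, 2023.

[4] T. C. John, C. N. Gagatsos and B. A. Bash, "Fundamental limits of quickest change-point detection with continuous-variable quantum states," arXiv:2504.16259.

[5] A. Grootveld, H. Yang, N. Sriranga, B. Chen, V. Gandikota and J. Pollack, "Asymptotically optimal quantum universal quickest change detection," arXiv:2602.02950.

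[6] M. Hayashi, "Asymptotics of quantum relative entropy from a representation theoretical viewpoint," *J. Phys. A* 34, 2001.

[7] M. Keyl and R. F. Werner, "Estimating the spectrum of a density operator," *Phys. Rev. A* 64, 2001.

[8] M. Berta, F. G. S. L. Brandão and C. Hirche, "On composite quantum hypothesis testing," *Commun. Math. Phys.* 385, 2021.

[9] F. Hiai, M. Mosonyi and M. Hayashi, "Quantum hypothesis testing with group symmetry," *J. Math. Phys.* 50, 2009.

[10] I. Bjelaković, J.-D. Deuschel, T. Krüger, R. Seiler, R. Siegmund-Schultze and A. Szkoła, "A quantum version of Sanov's theorem," *Commun. Math. Phys.* 260, 2005.

[11] J. Nötzel, "Hypothesis testing on invariant subspaces of the symmetric group: part I," *J. Phys. A* 47, 2014.

[12] S. T. Flammia, D. Khitrin, M. Ma, J. Sikora, Y. Tong and A. Zheng, "Autonomous Hamiltonian certification and changepoint detection," arXiv:2603.26655.

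[13] Y. Mei, "Sequential change-point detection when unknown parameters are present in the pre-change distribution," *Ann. Statist.* 34, 2006.

[14] A. Saha and A. Ramdas, "Non-partitioned e-detectors for nonparametric sequential change detection," arXiv:2607.28322.

[15] F. Cicalese and U. Vaccaro, "Supermodularity and subadditivity properties of the entropy on the majorization lattice," *IEEE Trans. Inf. Theory* 48, 2002.

[16] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory* 44, 1998.

[17] J. Shin, A. Ramdas and A. Rinaldo, "E-detectors: a nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.* 2, 2024.

[18] M. Tomamichel, *Quantum Information Processing with Finite Resources*, Springer, 2016.

[19] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory* 59, 2013.

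[20] M. Keyl, "Quantum state estimation and large deviations," *Rev. Math. Phys.* 18, 2006.

[21] W. Sawin and T. Tao, "Notes on the 'slice rank' of tensors," online notes, 2016.

[22] R. Jozsa, M. Horodecki, P. Horodecki and R. Horodecki, "Universal quantum information compression," *Phys. Rev. Lett.* 81, 1998.

[23] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[24] M. Hayashi, "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing," *J. Phys. A* 35, 2002.
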